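# The Capacity of Quantum-State Oblivious Transfer at Every Erasure Probability under Simulation-Based Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity of quantum-state oblivious transfer over the qubit erasure channel under simulation-based security, for every erasure probability $0<\epsilon<1$. The parties have free public classical communication and no initial entanglement. Chou obtained the capacity $\min\{\epsilon,1-\epsilon\}$ under a definition that also requires the sender's final state, given the transcript, to be independent of the erasure pattern. We show that without this requirement the capacity is
$$\min\Big\{1-\epsilon,\ \frac{1+\epsilon}{3},\ \epsilon+\frac{h(\epsilon)}{2}\Big\},$$
where $h$ is the binary entropy, for both honest-but-curious and malicious parties. This is strictly larger for every $\epsilon<1/2$, and larger by an unbounded factor as $\epsilon\to0$. Our protocol turns the entropy of the erasure pattern into qubits hidden from the receiver. It then lets him swap two of the sender's registers without her knowledge, at negligible cost in rate.

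## I. Introduction

In quantum-state oblivious transfer, Alice holds two $m$-qubit systems and Bob obtains the one he chooses. Alice must not learn his choice, and Bob must learn nothing about the other system. Chou [1] studied this task over the qubit erasure channel and found the capacity $\min\{\epsilon,1-\epsilon\}$, which is also the value for the classical erasure channel [2].

The converse in [1] uses a requirement that goes beyond hiding Bob's choice: given the transcript, Alice's final state may not depend on which channel uses were erased. Simulation-based security does not ask for this, since the erasure pattern is nobody's input. We ask how much the rate can be improved when this requirement is removed and every other condition of [1] is kept.

Our main contribution is the exact answer for every $0<\epsilon<1$. The capacity becomes
$$C^\star(\epsilon)\triangleq\min\Big\{1-\epsilon,\ \frac{1+\epsilon}{3},\ \epsilon+\frac{h(\epsilon)}{2}\Big\}.\tag{1}$$
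For example, at $\epsilon=0.01$ it is about five times the value in [1].

The achievability starts from the observation that the environment holds a record of the erasure pattern as well as the erased qubits. By measuring halves of Bell pairs, Bob writes the pattern into a register of Alice. She uses this register coherently to separate the erased positions from the others. Her halves of the erased pairs, together with half of the pattern register, then form a system that is hidden from Bob. Another of her systems is maximally entangled with him.

The main difficulty is that Alice knows which system is which. Bob must exchange them, or not, without her knowledge. Sending them to him would consume entanglement that the optimal rate does not leave available. We use the fact that the exchange is a phase $(-1)^{\langle x,z\rangle}$ in the Bell basis. Alice sends a short quantum message containing $\langle x,z\rangle$ and proves, in superposition, that it was computed from her true registers. Bob checks the proof against a few secret blocks without erasures, applies the phase, and returns the message. A final test prevents him from exchanging only part of the two systems.

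The converse consists of three entropy bounds. They account for the qubits that Bob receives, the entropy that Alice can accumulate, and the information held by the environment.

*Related work.* The best published rate that we know for this task is that of [1]. We take from [1] the model and the final teleportation through a Clifford encoding. Forcing a measurement by committing to its outcome goes back to [3], and our sampling argument follows the approach of [4]. Commitment from noisy correlations is studied in [5]. Winkler and Wullschleger [6] showed that quantum protocols can use commitments by the receiver to violate classical bounds on oblivious transfer of strings. Our environment bound follows the method of [6], [7], which builds on [8].

The test in our swap combines Freivalds' check [9] with the row-combination argument used in interactive proofs of proximity [10]; see also the inner-product protocol of [11]. The short random phase that accompanies it is in the spirit of [12]. Test sets that the receiver prepares in advance appear in [13] and [1].

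Section III states the problem and Section IV the results. Sections V and VI prove the achievability and the converse, and Section VII concludes.

## II. Notation

We write $[n]=\{1,\dots,n\}$ and $\bar c=3-c$. Logarithms are to base two. Trace distance is $\frac12\|\cdot\|_1$, $\Phi$ is the standard maximally entangled state, and $\mathsf X,\mathsf Z$ are the Pauli operators. Binary matrices are over $\mathbb F_2$, and $\langle x,z\rangle=\operatorname{Tr}(xz^T)$. For teleportation and the standard entropy inequalities, see [14].

## III. Problem Statement

The channel $\mathcal E_\epsilon$ delivers its input qubit with probability $1-\epsilon$. Otherwise Bob receives an erasure flag and the qubit goes to an inaccessible environment $W$. Let $\mathsf S$ be the set of erased uses.

**Definition 1** ([1, Def. 1]). In an $(n,m)$ protocol, Alice holds $m$-qubit systems $A_1,A_2$ in a pure state $\Psi^{A_1A_2R}$, and Bob holds $C\in\{1,2\}$. They initially share no entanglement or correlation. They use $\mathcal E_\epsilon$ from Alice to Bob $n$ times, interleaved with finitely many authenticated public classical messages. When $C=c$, Bob outputs an $m$-qubit system $B_c$ and announces an abort flag $F$. The transcript $M$ includes $F$. All local operations are isometric, and the parties retain everything else in registers $Q_A$ and $Q_B$, with $\mathsf S$ contained in $Q_B$.

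Let $\omega^{(c)}$ be the final state of an honest execution with choice $c$.

**Definition 2.** Consider the following conditions. The first four concern honest executions, for all $\Psi$ and $c$.

1. *Abort probability.* $\mathbb P[F=1]\le\delta$.
2. *Correctness.* Given $F=0$, the state of $B_cR$ is $\Psi^{A_cR}$.
3. *Choice privacy.* $\omega^{(1)}_{Q_AMR}=\omega^{(2)}_{Q_AMR}$.
4. *Non-chosen state privacy.* $\omega^{(c)}_{B_cQ_BMR}=(\mathsf{Sim}_c\otimes\mathrm{id}_R)(\Psi^{A_cR})$ for a channel $\mathsf{Sim}_c$ that does not depend on $\Psi$.
5. *Security against malicious users.* Every strategy of a corrupted party, with initial register $Z$ and final register $V$, has a simulator that reproduces the real execution within trace distance $\nu$ for all initial states, in the following sense.
   - For corrupted Bob, the simulator receives $Z$, may choose one index $C'$ and receive $A_{C'}$, and outputs $VM$. The states are compared on $VMR$.
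   - For corrupted Alice, the simulator maps $Z$ to $A_1'A_2'VM$ without access to the classical, uniform choice $C$. Bob's output $B_{\rm out}$ is $A'_C$ if $F=0$ and $\bot$ otherwise. The states are compared on $CB_{\rm out}VMR$.

Conditions 1, 2, 4 and 5 are those of [1]. Condition 3 of [1] is our Condition 3 together with the requirement that the state of $Q_AR$, given $M$ and $C$, not depend on $\mathsf S$.

**Definition 3.** The capacity $C_{\rm hbc}(\epsilon)$ is the supremum of the rates $\varrho$ such that, for all $\delta\in(0,1)$ and all large $n$, some $(n,\lfloor n\varrho\rfloor)$ protocol satisfies Conditions 1–4. The capacity $C_{\rm mal}(\epsilon)$ is defined in the same way with Conditions 1–5 and all $\delta,\nu\in(0,1)$.

## IV. Main Results

**Theorem 1.** Let $0<\epsilon<1$, $0\le\varrho<C^\star(\epsilon)$ and $\delta,\nu\in(0,1)$. For all large $n$, some $(n,\lfloor n\varrho\rfloor)$ protocol satisfies Conditions 1–5.

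*Proof.* See Section V. ∎

The converse needs only approximate correctness and privacy, for a single input.

**Theorem 2.** Run an $(n,m)$ protocol honestly on $\Phi^{A_1R_1}\otimes\Phi^{A_2R_2}$. Suppose that each of the following pairs of states is within trace distance $\theta$:

- (i) $\omega^{(c)}_{B_cR_c}$ and $\Phi$, for $c=1,2$;
- (ii) $\omega^{(1)}_{Q_AR_1R_2M}$ and $\omega^{(2)}_{Q_AR_1R_2M}$;
- (iii) $\omega^{(1)}_{R_2R_1B_1Q_BM}$ and $2^{-m}I_{R_2}\otimes\rho$, for some state $\rho$.

Then
$$(1-3\theta)\,m\le nC^\star(\epsilon)+3.$$
The hypothesis holds with $\theta=\delta$ under Conditions 1–4, and with $\theta=3(\delta+\nu)$ under Conditions 1, 2 and 5.

*Proof.* See Section VI. ∎

Letting $n\to\infty$ and then $\delta,\nu\to0$ gives the capacity.

**Corollary 1.** For $0<\epsilon<1$,
$$C_{\rm hbc}(\epsilon)=C_{\rm mal}(\epsilon)=\begin{cases}\epsilon+h(\epsilon)/2,&0<\epsilon\le\epsilon_0,\\ (1+\epsilon)/3,&\epsilon_0\le\epsilon\le1/2,\\ 1-\epsilon,&1/2\le\epsilon<1,\end{cases}$$
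where $\epsilon_0\approx0.115$ is the root of $3h(\epsilon)=2-4\epsilon$ in $(0,1/2)$. The capacity under Conditions 1, 2 and 5 alone is the same.

The ratio of this capacity to that of [1] exceeds one for every $\epsilon<1/2$, and is asymptotic to $\frac12\log(1/\epsilon)$ as $\epsilon\to0$. There is no conflict with [1], whose Condition 3 is stronger.

## V. Proof of Theorem 1

By [1, Th. 2], every rate below $\min\{\epsilon,1-\epsilon\}$ is achievable under Conditions 1–5, even with the stronger Condition 3. This settles $\epsilon\ge1/2$, so we assume $\epsilon<1/2$.

### A. Preliminaries

#### 1) Parameters

For an integer $a$, let $k=\lfloor\epsilon a\rfloor+1$ and $\mu_0=1-\epsilon a/k>0$. Let $\ell$ be the largest even integer with
$$2^\ell\le\binom ak,\qquad 3\ell\le2(a-2k).\tag{2}$$
As $a\to\infty$, we have $\mu_0\to0$ and $(k+\ell/2)/a\to C^\star(\epsilon)$. Fix $a$ such that $\ell\ge2$ and $(1-4\mu_0)(k+\ell/2)/a>\varrho$.

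Next fix integers $\lambda,t$ with $2^{-\lambda}\le\nu^2/64$ and $e^{-\mu_0t/4}\le\nu^2/16$, and set
$$\beta=\min\Big\{\frac{\mu_0}{8},\frac{\nu^2}{384t}\Big\},\qquad\kappa=\Big\lceil\frac{18\lambda}{\beta}\Big\rceil .$$
For an integer $r$, define
$$b=\ell+ra,\qquad K=rk,\qquad L=r(k+\ell/2),\qquad\mu=1-\epsilon b/K.$$
Since $\mu$ increases to $\mu_0$ as $r\to\infty$, we can fix $r$ such that $\mu\ge\mu_0/2$ and
$$\frac{L(1-3\mu-\beta)-(2\kappa+2\lambda+1)}{b+10\lambda}>\varrho.\tag{3}$$

All these quantities are now constants. The protocol has $N\to\infty$ blocks of $b$ positions. Set $N_0=\lceil\mu N\rceil$, $N_1=\lceil\beta N\rceil$, $n_0=bN+\lceil N^{2/3}\rceil$, and
$$n=n_0+10\lambda N,\qquad m=\lfloor L(1-3\mu-\beta)N\rfloor-(2\kappa+2\lambda+1)N.$$
The construction also works with a smaller $m$ and with extra idle channel uses. By (3), it therefore suffices to treat these values for large $N$. All $o(\cdot)$ terms are uniform over strategies and initial states.

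#### 2) Sorting a block

Divide $[b]$ into a header of $\ell$ positions and $r$ segments of $a$ positions. Fix an injection $\Sigma:\{0,1\}^\ell\to\binom{[a]}k$. For $\pi=(\pi_1,\dots,\pi_r)\in\{0,1\}^{r\ell}$, let $\sigma(\pi)\subset[b]$ consist of the positions $\Sigma(\pi_i)$ of segment $i$, for $i\in[r]$. Thus $|\sigma(\pi)|=K$. Let $\mathcal I(\pi)$ consist of the header and, in each of the first $r-1$ segments, the first $\ell$ positions outside $\sigma(\pi)$.

Given $y\in\{0,1\}^{r\ell}$, sort a string $w\in\{0,1\}^b$ as follows. Let $\tau_1$ be its header. For $i=1,\dots,r$, move the bits at positions $\Sigma(\tau_i\oplus y_i)$ of segment $i$ to a register $E$, and let $\tau_{i+1}$ be the first $\ell$ remaining bits of that segment. Put $\tau=(\tau_1,\dots,\tau_r)$ in a register $T$, and all other bits, in order, in a register $G$. Write $\sigma_y(w)=\sigma(\tau\oplus y)$.

This procedure is invertible, so it defines a permutation matrix $\Lambda_y$. By construction, with $\pi=\tau\oplus y$,
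$$\langle\tau|^T\Lambda_y=\langle\tau|^{\mathcal I(\pi)},\tag{4}$$
where on the right the qubits in $\sigma(\pi)$ are renamed $E$ and the remaining qubits are renamed $G$.

Let $\Xi$ be a real unitary that maps each basis state of $T$ to a product of Bell states between two halves $T',T''$. Define two $L$-qubit registers:
$$P_1=\text{the first $L$ qubits of }G,\qquad P_2=ET'.$$
The register $G$ is large enough by (2).

#### 3) Bell labels

Consider the registers $P_1,P_2$ of a set $\mathcal N\subseteq[N]$ of blocks, and pair their qubits in order. Each pair has commuting observables $\mathsf Z\otimes\mathsf Z$ and $\mathsf X\otimes\mathsf X$. Write their values as $(-1)^{x_{ij}}$ and $(-1)^{z_{ij}}$. We call $x,z\in\mathbb F_2^{L\times\mathcal N}$ the *Bell labels*; each block is one column. For $\mathsf P(\alpha,\alpha')=\mathsf Z^\alpha\mathsf X^{\alpha'}$,
$$(-1)^{\langle\alpha,x\rangle+\langle\alpha',z\rangle}=\mathsf P(\alpha,\alpha')\otimes\mathsf P(\alpha,\alpha').\tag{5}$$
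For $\Theta\in\mathbb F_2^{L\times L}$, let $D_\Theta=(-1)^{\langle\Theta x,z\rangle}$. A computational basis state $|p_1,p_2\rangle$ has $x=p_1+p_2$, so (5) gives
$$D_\Theta|p_1,p_2\rangle=|p_1+\Theta(p_1+p_2),\ p_2+\Theta(p_1+p_2)\rangle.\tag{6}$$
In particular, $D_I$ swaps $P_1$ and $P_2$. Also, $D_\Theta D_{\Theta'}=D_{\Theta+\Theta'}$.

#### 4) A proximity test

By the Gilbert–Varshamov bound, there is a binary matrix with $N$ columns and $O(\log N)$ rows in which any $6t$ columns are independent. Let $\mathsf H$ be its restriction to the columns in $\mathcal N$.

Bob will have his own labels $\tilde x,\tilde z$ and secret sets $\mathcal T_1,\mathcal T_2\subseteq\mathcal N$. He receives claimed values $\Gamma,s,s'$ of $\tilde x\tilde z^T,\tilde x\mathsf H^T,\tilde z\mathsf H^T$. He then announces uniform $u,v\in\mathbb F_2^{\lambda\times L}$, receives $\xi,\zeta\in\mathbb F_2^{\lambda\times\mathcal N}$, and tests whether
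$$\begin{gathered}\xi\zeta^T=u\Gamma v^T,\qquad\xi\mathsf H^T=us,\qquad\zeta\mathsf H^T=vs',\\ \xi=u\tilde x\ \text{ and }\ \zeta=v\tilde z\ \text{ on the columns in }\mathcal T_1\cap\mathcal T_2.\end{gathered}\tag{7}$$

Put $\Delta=s+\tilde x\mathsf H^T$ and $\Delta'=s'+\tilde z\mathsf H^T$. Call the claim *regular* if there are matrices $e,e'$, with rows of weight at most $2t$ and with zero columns on $\mathcal T_1\cup\mathcal T_2$, such that
$$\Delta=e\mathsf H^T,\qquad\Delta'=e'\mathsf H^T,\qquad\Gamma=(\tilde x+e)(\tilde z+e')^T.\tag{8}$$
Such $e,e'$ are determined by $\Delta,\Delta'$.

**Lemma 1.** Fix $\tilde x,\tilde z,\Gamma,s,s'$, and let $\xi,\zeta$ depend arbitrarily on $u,v$. Let $(\mathcal T_1,\mathcal T_2)$ be independent of $(u,v,\xi,\zeta)$, with a distribution invariant under permutations of $\mathcal N$. Suppose that $|\mathcal T_1\cap\mathcal T_2|\ge\mu N/2$ and $|\mathcal T_1\triangle\mathcal T_2|\le3\beta|\mathcal N|$. Then the probability that (7) holds and the claim is not regular is at most $\nu^2/4$.

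*Proof.* See Appendix A. ∎

#### 5) Clifford encoding

Let $\mathcal P$ be the set of operators $\mathsf P(\alpha,\alpha')$ in which each of $\alpha,\alpha'$ has the form $\eta\mathsf H+\alpha_0$, with $\eta$ arbitrary and $\operatorname{rank}\alpha_0\le\kappa+\lambda$. Then $\log|\mathcal P|\le2(\kappa+\lambda)N+o(N)$.

**Lemma 2.** Let $N$ be large and let $\mathcal K\subseteq\mathcal N$ satisfy $|\mathcal K|\ge N-N_0-N_1-\lceil\sqrt N\rceil$. There is a Clifford unitary $U$ on $L|\mathcal K|$ qubits with the following property. For every nonidentity $m$-qubit Pauli $O$ and all $\mathsf P,\mathsf P'\in\mathcal P$, the Pauli $\mathsf P^\dagger U^\dagger(O\otimes I)U\mathsf P'$ is nontrivial on more than $2\mu N$ blocks of $\mathcal K$.

*Proof.* For a uniformly random Clifford, $U^\dagger(O\otimes I)U$ is, up to sign, a uniform nonidentity Pauli. At most $2^N4^{2\mu LN}$ Paulis are supported on $2\mu N$ or fewer blocks. The probability of failure is therefore at most
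$$\frac{4^m|\mathcal P|^2\,2^N4^{2\mu LN}}{4^{L|\mathcal K|}-1}\le2^{-N+o(N)}.\qquad∎$$

### B. Coding Scheme

Bob's registers carry a tilde. Unless stated otherwise, measurements are in the computational basis. The parties abort on any failed check or malformed message.

**Algorithm 1.**

1. *Entanglement generation.*
   - a) Alice sends one half of each of $n$ Bell pairs. The last $10\lambda N$ uses are called *link uses*.
   - b) Bob aborts unless at least $5\lambda N$ link uses are unerased and $K(N-N_0)\le|\mathsf S\cap[n_0]|\le K(N-N_0)+n_0-bN$. He announces the unerased link uses. These carry the quantum messages of Line 4 by teleportation.

2. *Block formation.*
   - a) Bob draws a uniform set $\mathcal D\subset[N]$ of $N_0$ *decoy* blocks, and a uniform $\pi_j\in\{0,1\}^{r\ell}$ for each $j\notin\mathcal D$.
   - b) He announces an injection $\iota:[N]\times[b]\to[n_0]$, which arranges channel uses into blocks. Let $S_j\subseteq[b]$ be the erased positions of block $j$. He chooses $\iota$ uniformly subject to $S_j=\varnothing$ for $j\in\mathcal D$ and $S_j=\sigma(\pi_j)$ otherwise.
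   - c) For $j\notin\mathcal D$, he measures the positions $\mathcal I(\pi_j)$, obtains $\tau_j$, and sets $y_j=\tau_j\oplus\pi_j$. The measured qubits form $\tilde T$ and his other qubits form $\tilde G$. For $j\in\mathcal D$, he draws $y_j$ uniformly and applies $\Lambda_{y_j}$.
   - d) He announces all $y_j$. Alice applies $\Lambda_{y_j}$ to her half of each block $j$.

3. *Opening.*
   - a) Alice announces a uniform set $\mathcal J\subset[N]$ of size $\lceil\sqrt N\rceil$. Let $\gamma=|\mathcal J|^{-1/3}$ and $\mathcal N=[N]\setminus\mathcal J$.
   - b) For each $j\in\mathcal J$, Bob declares whether $j$ is a decoy. He measures and announces $\tilde T$ and $\tilde G$, and also $\tilde E$ for a decoy.
   - c) Alice measures these blocks and checks the announced values. She also checks that the number $d$ of declared decoys is at least $(\mu-\gamma)|\mathcal J|$.
   - d) Alice applies $\Xi$ in every block of $\mathcal N$, and Bob applies it in every decoy of $\mathcal N$.

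4. *Oblivious swap.*
   - a) Bob privately sets $\mathcal T_{\bar C}=\mathcal D\setminus\mathcal J$. He draws $\mathcal T_C\subseteq\mathcal N$ uniformly among sets of the same size with $|\mathcal T_C\setminus\mathcal T_{\bar C}|=N_1$.
   - b) From her Bell labels, Alice coherently computes $(\Gamma,s,s')=(xz^T,x\mathsf H^T,z\mathsf H^T)$ into a fresh register and sends it.
   - c) Bob announces uniform $u,v$. Alice coherently computes $(\xi,\zeta)=(ux,vz)$ into a second register and sends it.
   - d) Bob tests (7) by a two-outcome projective measurement. He can do so because $\mathcal T_1\cap\mathcal T_2\subseteq\mathcal D$.
   - e) He draws uniform $\eta,\eta'$ of the same shape as $s$. He applies the phase $(-1)^{(C-1)\operatorname{Tr}\Gamma+\langle\eta,s\rangle+\langle\eta',s'\rangle}$ and returns both registers. Alice uncomputes them.
   - f) He applies $\mathsf P(\eta\mathsf H,\eta'\mathsf H)$ to $\tilde P_1$, and to $\tilde P_2$ in the blocks where he holds it. If $C=2$, he exchanges the names $\tilde P_1$ and $\tilde P_2$. He now holds $\tilde P_C$ in every block of $\mathcal N$.

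5. *Swap check.*
   - a) Bob announces $\mathcal T_1,\mathcal T_2$. For $i=1,2$, he measures and announces $\tilde P_i$ on $\mathcal T_i$.
   - b) Alice checks that $|\mathcal T_1\cup\mathcal T_2|=N_0+N_1-d$. She measures $P_i$ on $\mathcal T_i$ and checks the announced values.

6. *Teleportation.* Let $\mathcal K=\mathcal N\setminus(\mathcal T_1\cup\mathcal T_2)$. Let $U$ be the first unitary, in a fixed order, that satisfies Lemma 2.
   - a) For $i=1,2$, Alice applies $U$ to $P_i$ on $\mathcal K$ and teleports $A_i$ through the first $m$ qubits.
   - b) Bob applies the complex conjugate of $U$ to $\tilde P_C$ on $\mathcal K$. He corrects the first $m$ qubits, outputs them, and announces $F=0$.

### C. Coding Scheme Analysis

Line 4 transmits at most $4\lambda N+O(\log N)$ qubits, so there are enough link pairs. When one party is corrupted, we regard the link uses and the honest party's teleportation steps on them as part of the corrupted party's strategy. We may therefore assume that Line 4 uses a noiseless quantum link.

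#### 1) A virtual execution

Suppose that Bob is honest. The *virtual execution* aborts in Line 1 with the same probability as the real one. Otherwise, $\iota$ is uniform and Bob receives all qubits of all blocks. In every block he draws $y_j$ uniformly and applies $\Lambda_{y_j}$. He performs Lines 3d and 4f on every block of $\mathcal N$ as if it were a decoy. The set $\mathcal D$ is used only in Lines 3b and 4a.

**Lemma 3.** For every strategy of Alice, the real and virtual executions give the same state on $CB_{\rm out}VMR$. The virtual execution can be run without using $C$, except in Lines 4e, 4f and 6b.

*Proof.* The erasures are independent of Alice's inputs, and their distribution given no abort is invariant under permutations of $[n_0]$. Hence $\iota$ is uniform and independent of $\mathcal D$ and the $\pi_j$.

In a block $j\notin\mathcal D$, the outcomes $(\pi_j,y_j)$ correspond to the operator $2^{-r\ell/2}\langle\pi_j\oplus y_j|^{\mathcal I(\pi_j)}$, with the qubits in $\sigma(\pi_j)$ lost. By (4), this is the same as drawing $y_j$ uniformly, applying $\Lambda_{y_j}$, measuring $\tilde T$, and discarding $\tilde E$. If $j\in\mathcal J$, the virtual Bob also measures $\tilde T$ and ignores $\tilde E$. If $j\in\mathcal N$, he applies unitaries to the contents of $\tilde T\tilde E$ alone, and never measures or outputs them. The two executions thus have the same marginal.

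Finally, given $\mathcal J$ and $\mathcal D\cap\mathcal J$, the pair $(\mathcal T_1,\mathcal T_2)$ is uniform among pairs of $(N_0-d)$-subsets of $\mathcal N$ with $|\mathcal T_1\setminus\mathcal T_2|=N_1$, for either value of $C$. The virtual Bob can draw it from this distribution just before Line 4d. ∎

By (5) and (6), Bob's operations in Lines 4e–4f of the virtual execution amount to the phase
$$(-1)^{(C-1)(\operatorname{Tr}\Gamma+\langle\tilde x,\tilde z\rangle)+\langle\eta,\Delta\rangle+\langle\eta',\Delta'\rangle}.\tag{9}$$

#### 2) Abort probability and correctness

Let both parties be honest. We have $K(N-N_0)=\epsilon bN+O(1)$, while $|\mathsf S\cap[n_0]|$ has mean $\epsilon bN+\epsilon\lceil N^{2/3}\rceil$. Also, $1-\epsilon>1/2$. By Hoeffding's inequalities for sampling with and without replacement [15], Line 1 and the decoy count in Line 3c cause an abort with probability $o(1)$. These aborts are independent of the inputs.

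In the virtual execution, both parties apply the same real unitaries to halves of Bell pairs. Hence the opened values agree, and $P_1P_2$ is in the state $\Phi$ with $\tilde P_1\tilde P_2$. The two parties' Bell labels then agree, so (7) holds with certainty and the phase (9) equals one. Line 4 therefore leaves the state unchanged, Line 5 succeeds, and Line 6 transfers $A_C$ exactly. By Lemma 3, Conditions 1 and 2 hold.

#### 3) Simulation against a dishonest Alice, and choice privacy

Consider the virtual execution, with Alice's strategy and the initial state purified. The test (7) and regularity are both diagonal in the joint basis of $\tilde x,\tilde z$ and the message registers. Bob holds $\tilde x,\tilde z,\Gamma,s,s'$ before he draws $u,v$. To compute the probability of passing with an irregular claim, we may thus measure these values first. For large $N$ the sets $\mathcal T_i$ satisfy the hypotheses of Lemma 1, so this probability is at most $\nu^2/4$.

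For a regular claim, (8) gives
$$\operatorname{Tr}\Gamma+\langle\tilde x,\tilde z\rangle=\langle e',\tilde x\rangle+\langle e,\tilde z\rangle+\langle e,e'\rangle.$$
Define $\mathsf P_\Delta=\mathsf P(e',e)$ if $\Delta,\Delta'$ are the syndromes of matrices $e,e'$ that have rows of weight at most $2t$ and vanish on $\mathcal T_1\cup\mathcal T_2$. Otherwise let $\mathsf P_\Delta=I$. On the regular subspace, (9) equals
$$\pm(\mathsf P_\Delta\otimes\mathsf P_\Delta)^{C-1}(-1)^{\langle\eta,\Delta\rangle+\langle\eta',\Delta'\rangle},\tag{10}$$
where the sign depends only on $C,\Delta,\Delta'$. Replacing (9) by the unitary (10) therefore changes the final state by at most $2\sqrt{\nu^2/4}=\nu$ in trace distance.

The matrices $\eta,\eta'$ are not used again, and averaging over them is the same as measuring $(\Delta,\Delta')$. This removes the sign in (10). Moreover, $\mathsf P_\Delta$ acts only on $\mathcal K$, where $\tilde P_{\bar C}$ is discarded. For both values of $C$, we may thus replace $(\mathsf P_\Delta\otimes\mathsf P_\Delta)^{C-1}$ by $I\otimes\mathsf P_\Delta$.

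The simulator runs Alice's strategy against the virtual Bob. In place of (9), it measures $(\Delta,\Delta')$ and applies $\mathsf P_\Delta$ to $\tilde P_2$. It applies Line 6b to both registers to obtain $A_1',A_2'$, and uses fixed states on abort. It never uses $C$, and its error is at most $\nu$. This proves Condition 5 for corrupted Alice.

If Alice follows the protocol and retains all her registers, her claim is regular with certainty. The simulation is then exact, which proves Condition 3.

#### 4) Simulation against a dishonest Bob, and non-chosen state privacy

Let Alice be honest, and purify Bob's strategy and the initial state. A *history* is a value of $\mathsf S$, of the public messages so far, and of Alice's measurement results so far. Each history has a subnormalized state vector. An *$o(1)$ change* is a modification of these vectors whose squared norms sum to $o(1)$ over all histories. It changes the final state by $o(1)$ in trace distance.

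Let $\mathcal B_0=\{j:S_j=\varnothing\}$. Suppose that $j\in\mathcal N$ and $S_j=\sigma(\pi)$ for some $\pi$. Let $\chi_j$ be the pure state in which Alice's register $E$ of block $j$ is in the state $\Phi$ with the erased qubits in $W$, and her $T'T''$ is in the state $\Xi|\pi\oplus y_j\rangle$. Call a vector *sealed at $j$* if it has $\chi_j$ as a tensor factor. In that case, $P_2$ of block $j$ is maximally mixed and independent of everything except $T''$ of that block and $W$.

**Lemma 4.** After an $o(1)$ change, every nonzero vector $\psi$ with which Line 3 is completed satisfies the following. We have $|\mathcal B_0|\le\mu N+o(N)$, and $\psi$ is a sum of $2^{o(N)}$ orthogonal vectors, each sealed at all but $o(N)$ blocks of $\mathcal N\setminus\mathcal B_0$.

*Proof.* Imagine measuring all of Alice's blocks just before she applies the $\Lambda_{y_j}$, with outcomes $w_j$. This commutes with Bob's operations and with her checks in Line 3c. Define
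$$\mathcal B_1=\{j:S_j\not\subseteq\sigma_{y_j}(w_j)\},\qquad\mathcal B_2=\{j:\varnothing\ne S_j\subsetneq\sigma_{y_j}(w_j)\}.$$

By (4), Bob's opening of block $j$ specifies all bits of $w_j$ outside a set determined by his announcement. If the opening is correct, this set is empty for a declared decoy and is $\sigma_{y_j}(w_j)$ otherwise. Alice's bits at erased positions are uniform and independent of all of Bob's announcements. Hence the probability that Alice accepts while more than $\gamma|\mathcal J|$ openings specify an erased bit is at most $2^{-\gamma|\mathcal J|}$. Outside this event, acceptance implies
$$|\mathcal B_1\cap\mathcal J|\le\gamma|\mathcal J|,\qquad|\mathcal B_0\cap\mathcal J|\ge(\mu-2\gamma)|\mathcal J|.$$

The set $\mathcal J$ is independent of $\mathcal B_0,\mathcal B_1$. By [15], except with probability $o(1)$, acceptance therefore implies $|\mathcal B_1|\le2\gamma N$ and $|\mathcal B_0|\ge(\mu-3\gamma)N$. Also, $|\mathsf S\cap[n_0]|\ge K(N-N_0)$ except with probability $o(1)$, and $\iota$ omits only $o(N)$ of the first $n_0$ uses. On these events,
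$$K(1-\mu)N-o(N)\le\sum_j|S_j|\le K(N-|\mathcal B_0|)-|\mathcal B_2|+b|\mathcal B_1|.$$
It follows that $|\mathcal B_0|\le\mu N+o(N)$ and $|\mathcal B_1\cup\mathcal B_2|=o(N)$.

Now omit the imagined measurement. For $j\in\mathcal N\setminus\mathcal B_0$, let $\Pi_j$ project onto $\sigma_{y_j}(w_j)=S_j$. Decompose the state into joint eigenvectors of these commuting projectors. We have shown that it is an $o(1)$ change to keep only the histories with $|\mathcal B_0|\le\mu N+o(N)$, and only the eigenvectors with $o(N)$ zero eigenvalues. There are $2^{o(N)}$ such eigenvectors.

If $\Pi_j\neq0$, then $S_j=\sigma(\pi)$ for some $\pi$. By (4), $\Pi_j$ projects the positions $\mathcal I(\pi)$ onto $|\pi\oplus y_j\rangle$. It does not touch Alice's halves of the erased pairs, which $\Lambda_{y_j}$ then moves to $E$. Hence each eigenvector is sealed wherever its eigenvalue is one. ∎

Let $c^*$ be the index $i$ that maximizes $|\mathcal T_i\setminus\mathcal B_0|$, with ties broken in favor of 1. It is a function of the history. Call a vector *admissible* if it is a linear combination of vectors
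$$D_I^{\,c^*-1}(\mathsf P\otimes\mathsf P)|\varphi\rangle,\qquad\mathsf P\in\mathcal P,\tag{11}$$
where any two of the vectors $\varphi$, equal or not, are both sealed at all but at most $2\mu N$ blocks of $\mathcal K$.

**Lemma 5.** After an $o(1)$ change, every vector with which Line 6 is reached is admissible. If Bob is honest with choice $c$, no change is needed and $c^*=c$.

*Proof.* Start from a vector $\psi$ as in Lemma 4, and fix $u,v$. Alice's operations in Line 4 are controlled by the commuting observables
$$q=(xz^T,x\mathsf H^T,z\mathsf H^T,ux,vz),$$
whose values lie in a binary vector space of size at most $2^{2\lambda N+o(N)}$. The evolution through Line 5a therefore has the form $\sum_q\Pi_q\otimes Y_q$. Here $\Pi_q$ is the spectral projector on Alice's blocks. The contraction $Y_q$ acts on Bob's registers, and its output includes the returned registers and a record of his announcements.

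Expand $q\mapsto Y_q$ in characters. Each Fourier coefficient $\hat Y$ is a signed average of contractions, and so is a contraction. By (5), each character acts on Alice's blocks as $D_\Theta(\mathsf P\otimes\mathsf P)$, where $\mathsf P=\mathsf P(\alpha,\alpha')$ and each of $\alpha,\alpha'$ has the form $\eta\mathsf H+\alpha_0$ with $\operatorname{rank}\alpha_0\le\lambda$. There are constantly many pairs $(u,v)$. Thus the state before Line 5b is a sum of at most $2^{2\lambda N+o(N)}$ terms
$$D_\Theta(\mathsf P\otimes\mathsf P)\hat Y|\psi'\rangle,\tag{12}$$
where $\psi'$ is one of the vectors of Lemma 4. Split each term according to the value of $c^*$.

If the size check in Line 5b passes, then $|(\mathcal T_1\cup\mathcal T_2)\setminus\mathcal B_0|\ge\beta N-o(N)$. Hence $\psi'$ is sealed at $\beta N/3$ or more blocks of $\mathcal T_{c^*}$. Since $D_\Theta$ permutes the computational basis, we can bound the accepted part of (12) by measuring $(p_1,p_2)$ before $D_\Theta$ acts. In the sealed blocks, $p_2$ is uniform and independent of $p_1$ and of Bob's announcements. By (6), the value of $P_{c^*}$ that Bob must predict is
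$$\Theta'p_2+(\text{a function of }p_1),\qquad\Theta'\triangleq\Theta+(c^*-1)I.$$
The accepted part thus has norm at most $2^{-\operatorname{rank}(\Theta')\beta N/6}\|\psi\|$. The terms with $\operatorname{rank}\Theta'>\kappa$ contribute a total norm of at most
$$2^{2\lambda N+o(N)}\,2^{-\kappa\beta N/6}\|\psi\|\le2^{-\lambda N+o(N)}\|\psi\|.$$
Deleting them is an $o(1)$ change.

In each remaining term, $D_\Theta=D_I^{\,c^*-1}D_{\Theta'}$, and $\Theta'=\Theta_1^T\Theta_2$ with $\Theta_1,\Theta_2\in\mathbb F_2^{\kappa\times L}$. So $D_{\Theta'}$ is a function of $(\Theta_2x,\Theta_1z)$. Its Fourier expansion contains only operators (5) with $\alpha,\alpha'$ of rank at most $\kappa$. This gives the form (11). Neither $\hat Y$ nor Alice's measurement touches her blocks in $\mathcal K$ or the environment. Any two of the resulting $\varphi$ are therefore both sealed on $\mathcal K$, except at $\mathcal B_0$ and $o(N)$ further blocks. For large $N$, these exceptions number at most $2\mu N$.

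If Bob is honest, Line 2 seals every block of $\mathcal N\setminus\mathcal D$, and $\mathcal B_0=\mathcal D$, so $c^*=c$. The test in Line 4d passes with certainty. Line 4 then acts on Alice's blocks as $D_I^{\,c-1}(\mathsf P\otimes\mathsf P)$, with $\mathsf P\in\mathcal P$ controlled by Bob's retained registers $\eta,\eta'$. The state is thus admissible. ∎

**Lemma 6.** If Line 6 starts from an admissible vector, the final state on $VMR$ is unchanged when $A_{3-c^*}$ is replaced by $|0^m\rangle$.

*Proof.* Let $O\ne I$ be a Pauli on the $m$ qubits through which $A_{3-c^*}$ is teleported. Let $O'$ be any operator on $P_{c^*}$, $A_1A_2R$ and Bob's registers. After undoing $U$ and the swap in (11), the expectation of $O\otimes O'$ is a linear combination of terms
$$\langle\varphi|\big(\mathsf P^\dagger U^\dagger(O\otimes I)U\mathsf P'\big)^{P_2}\otimes O''|\varphi'\rangle,$$
where $O''$ acts on none of $P_2,T'',W$. By Lemma 2, the Pauli on $P_2$ is nontrivial in some block $j$ at which both $\varphi$ and $\varphi'$ are sealed. Its expectation in $\chi_j$ is zero, so every term vanishes.

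These $m$ qubits are therefore maximally mixed and independent of $P_{c^*}$, the inputs, the reference and Bob. On those systems, the Bell measurement with $A_{3-c^*}$ has the effect of discarding $A_{3-c^*}$ and announcing an independent uniform string. ∎

The simulator runs Bob's strategy, the channel and Alice through Line 5, none of which uses her inputs. If Line 6 is reached, it computes $c^*$, requests $A_{c^*}$, and finishes with $|0^m\rangle$ as the other input. By Lemmas 5 and 6, its error is $o(1)$, which is at most $\nu$ for large $N$. This completes Condition 5.

For an honest Bob who retains all his registers, the simulator requests $A_c$ and has zero error. This proves Condition 4, and Theorem 1 follows.

## VI. Proof of Theorem 2

We may assume $m\ge1$ and $\theta<1/3$. Write $B=B_1Q_B$. Unless stated otherwise, entropies refer to the global final state for $C=1$. This state is pure given $(M,\mathsf S)$, and $H(W|M\mathsf S)\le\epsilon n$.

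### A. Entropic consequences of the hypotheses

**Lemma 7.** $H(Q_AR_1R_2|M)\le n$ and $H(B|M\mathsf S)\le(1-\epsilon)n$.

*Proof.* See Appendix B. ∎

By [16, Lemma 2], a change of $\theta$ in trace distance changes the conditional entropy of an $m$-qubit system by at most $g\triangleq2\theta m+2$. Hence (i) gives $H(R_c|B_c)\le-m+g$ for choice $c$. We obtain
$$H(R_1|Q_AM)\ge m-g,\tag{13}$$
$$H(R_2|Q_AR_1M)\ge m-2g,\tag{14}$$
$$H(R_2|R_1BM\mathsf S)\ge m-g.\tag{15}$$
Here (13) follows from weak monotonicity, $H(R_1|Q_AM)+H(R_1|B_1)\ge0$. For (14), apply weak monotonicity with choice 2 and then use (ii). Finally, (15) follows from (iii), since $\mathsf S$ is part of $Q_B$.

### B. The three bounds

*Bob's entropy.* By data processing and Lemma 7,
$$m-g\le-H(R_1|BM\mathsf S)\le H(B|M\mathsf S)\le(1-\epsilon)n.$$

*Alice's entropy.* We have
$$\begin{aligned}n&\overset{(a)}\ge H(Q_A|M)+2m-3g\\&\overset{(b)}\ge H(Q_AW|M\mathsf S)-\epsilon n+2m-3g\\&\overset{(c)}=H(R_1R_2B|M\mathsf S)-\epsilon n+2m-3g\\&\overset{(d)}\ge3m-4g-\epsilon n,\end{aligned}$$
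where

- (a) uses Lemma 7, the chain rule, (13) and (14);
- (b) uses conditioning on $\mathsf S$ and subadditivity;
- (c) uses purity given $(M,\mathsf S)$;
- (d) uses (15) and $H(R_1B|M\mathsf S)\ge0$.

*The environment's information.* We have
$$\begin{aligned}2m-3g&\overset{(a)}\le H(R_2|Q_AR_1M)+H(R_2|BM\mathsf S)\\&\overset{(b)}=H(R_2|Q_AR_1M)-H(R_2|Q_AR_1WM\mathsf S)\\&=I(R_2;\mathsf S|Q_AR_1M)+I(R_2;W|Q_AR_1M\mathsf S)\\&\overset{(c)}\le nh(\epsilon)+2\epsilon n,\end{aligned}$$
where

- (a) uses (14), (15) and strong subadditivity;
- (b) uses purity given $(M,\mathsf S)$;
- (c) bounds the first term by the classical entropy $H(\mathsf S)$ and the second by $2H(W|M\mathsf S)$.

Together, the three bounds give $m-3g/2\le nC^\star(\epsilon)$, which is the claimed inequality.

### C. Verifying the hypotheses

Conditions 1 and 2 give (i) with distance $\delta$. Conditions 3 and 4 give (ii) and (iii) with distance zero.

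Suppose instead that Condition 5 holds along with Conditions 1 and 2. Following the protocol while retaining all registers is a valid corrupted strategy. Alice's simulator does not see $C$, so (ii) holds with distance $2\nu$.

For Bob with choice 1, let $p$ be the probability that his simulator receives $A_2$. On that event, $R_1$ is maximally mixed and independent of $B_1$, so their overlap with $\Phi$ is at most $1/4$. The total overlap in the ideal experiment is at least $1-\delta-\nu$, which gives $p\le\frac43(\delta+\nu)$. Outside that event, $R_2$ is maximally mixed and independent of $R_1VM$. Hence (iii) holds with distance $\nu+p\le3(\delta+\nu)$.

## VII. Concluding Remarks

Under simulation-based security, the capacity of quantum-state oblivious transfer over the qubit erasure channel is given by (1), and malicious behavior does not reduce it. For $\epsilon<1/2$, the whole gap between (1) and the capacity in [1] is the cost of making Alice's state independent of the erasure pattern. At low noise, most of the capacity comes from the randomness of that pattern rather than from the erased qubits.

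Our achievability result is first order, and the Clifford unitary of Lemma 2 is not explicit. We do not determine the second-order term or prove a strong converse.

## Appendix A: Proof of Lemma 1

We bound the probability that (7) holds together with each of five events. At each step we assume that the earlier events do not occur.

*1. Some row of $\xi+u\tilde x$ or $\zeta+v\tilde z$ has weight greater than $t$.* The set $\mathcal T_1\cap\mathcal T_2$ must miss the support of the first such row. This has probability at most $(1-\mu/2)^t\le e^{-\mu_0t/4}$.

For a row vector $f\in\mathbb F_2^L$, let $\mathrm{wt}(f)$ be the least weight of a vector with syndrome $f\Delta$, or $\infty$ if there is none. This function is subadditive. Define $\mathrm{wt}'$ in the same way from $\Delta'$. By (7), $(\xi+u\tilde x)\mathsf H^T=u\Delta$. So every row of $u$ has $\mathrm{wt}\le t$, and likewise every row of $v$ has $\mathrm{wt}'\le t$.

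*2. Some $f_0$ has $\mathrm{wt}(f_0)>2t$ or $\mathrm{wt}'(f_0)>2t$.* This condition does not depend on $u,v$; suppose it holds for $\mathrm{wt}$. Then at most one of $f$ and $f+f_0$ has $\mathrm{wt}\le t$, for every $f$. All $\lambda$ rows of $u$ have $\mathrm{wt}\le t$ with probability at most $2^{-\lambda}$.

Otherwise, each $f\Delta$ is the syndrome of a unique vector $e(f)$ of weight at most $2t$. The vector $e(f)+e(f')+e(f+f')$ has zero syndrome and weight at most $6t$, so it is zero. Thus $e(f)=fe$ for a matrix $e$. The mean weight of $fe$ is half the number of nonzero columns of $e$, so there are at most $4t$ such columns. The rows of $\xi+u\tilde x+ue$ have zero syndrome and weight at most $3t$, so $\xi=u(\tilde x+e)$. In the same way we obtain $e'$ with $\zeta=v(\tilde z+e')$.

*3. The matrix $\Gamma_0=\Gamma+(\tilde x+e)(\tilde z+e')^T$ is nonzero.* This matrix does not depend on $u,v$, and (7) requires $u\Gamma_0v^T=0$. This has probability at most $2\cdot2^{-\lambda}$.

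*4. One of $e,e'$ has a nonzero column in $\mathcal T_1\cap\mathcal T_2$.* By (7), $u$ or $v$ must annihilate the first such column. This has probability $2^{-\lambda}$.

*5. One of $e,e'$ has a nonzero column in $\mathcal T_1\triangle\mathcal T_2$.* This has probability at most $8t\cdot3\beta$.

If (7) holds and none of these events occurs, the claim is regular. The total probability is at most $e^{-\mu_0t/4}+4\cdot2^{-\lambda}+24t\beta\le3\nu^2/16$.

## Appendix B: Proof of Lemma 7

Consider a bipartite pure state, and let one side produce a public message while retaining all its registers. Each conditional state is pure, and the average state of the other side is unchanged. By concavity, the average entropy of entanglement does not increase. Local isometries preserve this entropy, and moving one qubit across the cut increases it by at most one.

For the first bound, condition on the public messages, implement the channel by its isometric extension, and separate Alice and the references from Bob and the environment. The entropy starts at zero, and $n$ qubits cross the cut.

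For the second bound, condition also on the erasures so far, and separate Bob from everything else. Each erasure is independent of the current state. A qubit crosses this cut only in an unerased use, and the expected number of these is $(1-\epsilon)n$.
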